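# Lipschitz Bandits with an Underestimated Constant: Regret Lower Bounds and Robust Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal algorithms for discrete Lipschitz bandits are given the Lipschitz constant $L$. We ask how much regret such an algorithm must incur when the true constant is $\kappa L$, with $\kappa>1$. We derive a problem specific lower bound, and propose an algorithm, R-OSLB, that matches it. For Gaussian rewards and $K\ge4$ arms in a metric space, the regret exponent that optimality forces in the worst case is exactly
$$1-\big(1-(K-3)(\kappa-1)\big)_+^2 .$$
Arms in the plane already realize this worst case, so a relative error of order $1/K$ can force almost linear regret. On a line, the exponent is at most $10(\kappa-1)$ for any number of arms, and this order is tight on every uniform grid with at least six arms. We also quantify the robustness gained by accepting a larger logarithmic term. For Bernoulli rewards, the line remains robust when the means stay away from $0$ and $1$, and not otherwise in general.

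## 1. Introduction

Magureanu, Combes and Proutiere (2014) studied bandits with finitely many arms whose expected rewards $\theta$ are $L$-Lipschitz. Building on Graves and Lai (1997), they showed that the minimal regret is $C(\theta)\log T$, where $C(\theta)$ is the value of a linear program. Their algorithm OSLB approaches this limit, and Combes et al. (2017) extended the method to other structures. The gain over the bound of Lai and Robbins (1985) comes from using the samples of one arm to rule out others. This inference relies on the value of $L$, which in applications is a guess.

Park et al. (2021) is the closest work on a wrong guess. They observe that a variant of OSLB may suffer linear regret when $L$ is underestimated, illustrate this by simulation, and learn a safe constant from earlier tasks. They do not determine whether the failure is forced by optimality, or how it depends on the size of the error. Unknown smoothness has otherwise been studied mainly through minimax rates, see Bubeck et al. (2011), Hadiji (2019) and Gur et al. (2022). Conflicts between optimality and robustness are known for misspecified linear models (Ghosh et al., 2017) and misspecified reward distributions (Fan and Glynn, 2021).

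We ask *how wrong $L$ can be* for an algorithm that is required to be optimal when $L$ is right. The answer is geometric. An optimal algorithm may rule out good arms by sampling a single bad arm far away, and a small error in $L$ then destroys the inference. Such sampling pays only if it rules out many arms at once. This is possible in the plane, but an arm on a line has only two sides.

**Our contributions.**

(a) We determine the least logarithmic regret compatible with prescribed regret exponents under every error factor $\kappa$ (Theorems 1 and 2). The matching algorithm is anytime and needs no uniqueness assumption.

(b) For Gaussian rewards, we compute the worst-case exponent forced by optimality, for all $K\ge4$ and $\kappa>1$ (Theorem 4).

(c) On a line, we bound this exponent independently of $K$. No such bound holds for square grids (Theorem 5).

(d) We quantify the trade-off when regret $\rho\,C(\theta)\log T$ is allowed, up to constants on a line and to first order in $K$ in general (Theorem 6).

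(e) We extend the result on the line to Bernoulli rewards, and show how it fails for means close to $0$ (Theorem 7).

## 2. Models

The arms are distinct points $X=\{x_1,\dots,x_K\}$ of a metric space, with distances $d_{ik}$. Let $\mathcal K=\{1,\dots,K\}$. Rewards are independent, and those of arm $k$ have mean $\theta_k$. They are either Gaussian with unit variance and $\theta\in\mathbb R^K$, or Bernoulli with $\theta\in(0,1)^K$. We write $I(x,y)$ for the KL divergence between the distributions with means $x$ and $y$. We set $I^+(x,y)=I(x,y)$ if $x<y$, and $I^+(x,y)=0$ otherwise.

Let $\Theta_L$ be the set of $\theta$ such that $|\theta_i-\theta_k|\le Ld_{ik}$ for all $i,k$. Define $\theta^\star=\max_k\theta_k$, $\Delta_k=\theta^\star-\theta_k$ and $\mathcal K^-=\{k:\Delta_k>0\}$. If $t_k(T)$ counts the plays of arm $k$ in the first $T$ rounds, the regret of an algorithm $\pi$ is $R^\pi(T,\theta)=\sum_k\Delta_k\mathbb E_\theta[t_k(T)]$. Constants in $O(\cdot)$ may depend on the instance.

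For an allocation $c\in\mathbb R_+^{\mathcal K^-}$, an arm $k\in\mathcal K^-$ and $\kappa\ge1$, define
$$F_k(c,\kappa)=\sum_{i\in\mathcal K^-}c_i\,I^+(\theta_i,\ \theta^\star-\kappa Ld_{ik}).$$
This is the evidence that $c$ provides against arm $k$ if the Lipschitz constant is $\kappa L$. The constant of Magureanu et al. (2014) is
$$C(\theta)=\min\Big\{\sum_ic_i\Delta_i:\ F_k(c,1)\ge1\ \ \forall k\in\mathcal K^-\Big\}.\tag{1}$$

For $\rho\ge1$, an algorithm is *$\rho$-optimal* if $\limsup_T R^\pi(T,\theta)/\log T\le\rho\,C(\theta)$ for all $\theta\in\Theta_L$. It is *optimal* if $\rho=1$. We study the exponent
$$\gamma_X(\kappa,\rho)=\inf\big\{\gamma\ge0:\ \text{some $\rho$-optimal $\pi$ has } R^\pi(T,\lambda)=O(T^\gamma)\ \ \forall\lambda\in\Theta_{\kappa L}\big\},$$
and write $\gamma_X(\kappa)=\gamma_X(\kappa,1)$.

## 3. Regret Lower Bound

A *profile* is a function $\beta:[1,\infty)\to[0,1]$ with $\beta(1)=1$. An algorithm is *$\beta$-robust* if $R^\pi(T,\lambda)=O(T^{1-\beta(\kappa)+a})$ for all $\kappa\ge1$, $\lambda\in\Theta_{\kappa L}$ and $a>0$. At $\kappa=1$, this is the usual requirement of being uniformly good.

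**Theorem 1.** *If $\pi$ is $\beta$-robust and $\theta\in\Theta_L$, then $\liminf_T R^\pi(T,\theta)/\log T\ge C^\beta(\theta)$, where*
$$C^\beta(\theta)=\min\Big\{\sum_ic_i\Delta_i:\ F_k(c,\kappa)\ge\beta(\kappa)\ \ \forall k\in\mathcal K^-,\ \forall\kappa\ge1\Big\}.\tag{2}$$

The minimum is attained, since the feasible set is nonempty and closed and the costs are positive. Theorem 1 follows from the classical change of measure. The way a regret exponent enters the constraints is as in Salomon et al. (2013) for unstructured bandits. Proofs are deferred to the appendix.

## 4. The R-OSLB Algorithm

R-OSLB (Robust OSLB) estimates $\theta$, explores according to (2), and checks the estimate before discarding any arm. If the check fails, it falls back on UCB. This scheme follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). By UCB we mean any anytime algorithm with logarithmic regret on unstructured bandits (Lattimore and Szepesvári, 2020, Theorem 8.1).

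Each arm has two disjoint samples, one for estimation and one for verification. Both are kept from one epoch to the next.

> **Algorithm 1: R-OSLB($\beta$).** For epochs $r=1,2,\dots$, with $\varepsilon_r=r^{-1/4}$:
>
> 1. Enlarge each estimation sample to size $\lceil r^{2/3}\rceil$. Let $\hat\theta$ be the vector of means, $\hat\theta^\star=\max_k\hat\theta_k$, and $S_r=\{k:\hat\theta_k\ge\hat\theta^\star-2\varepsilon_r\}$.
> 2. Let $c(r)$ solve (2), with $\hat\theta$ in place of $\theta$ and $\mathcal K\setminus S_r$ in place of $\mathcal K^-$. Set $c_i(r)=0$ for $i\in S_r$.
> 3. Enlarge the verification sample of each arm $i$ to size $N_i(r)=\lceil r^{7/8}+\sum_{s\le r}c_i(s)\rceil$, and let $Y_i$ be its mean. Let $Z$ be the mean of $\lceil4r^{3/2}\rceil$ new plays of an arm maximizing $\hat\theta$.
> 4. Accept if $Z\ge\hat\theta^\star-2\varepsilon_r$, if $Y_i\le\hat\theta_i+2\varepsilon_r$ for all $i$, and if for all $k\notin S_r$ and $\kappa\ge1$,
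> $$\sum_iN_i(r)\,I^+\big(\hat\theta_i+2\varepsilon_r,\ \hat\theta^\star-3\varepsilon_r-\kappa Ld_{ik}\big)\ge\beta(\kappa)r+\sqrt r.\tag{3}$$
> 5. Run a new copy of UCB for $\lceil e^r\rceil$ rounds, on $S_r$ after acceptance and on $\mathcal K$ otherwise.

Ties are broken by any measurable rule. For Bernoulli rewards, we set $c(r)=0$ if $\hat\theta^\star=1$. Since Step 3 adds up the successive solutions, these need not converge.

## 5. Regret Analysis

### 5.1 Regret of R-OSLB

**Theorem 2.** *For any profile $\beta$, the algorithm $\pi=$ R-OSLB($\beta$) satisfies*
$$R^\pi(T,\theta)\le C^\beta(\theta)\log T+O\big((\log T)^{7/8}\big)\qquad\forall\theta\in\Theta_L,$$
$$R^\pi(T,\lambda)=O\big(T^{1-\beta(\kappa)}+\log^3T\big)\qquad\forall\kappa\ge1,\ \forall\lambda\in\Theta_{\kappa L}.$$

Applying Theorems 1 and 2 to profiles that vanish outside $\{1,\kappa\}$ gives a formula for the exponent.

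**Corollary 3.** *For $\kappa>1$,*
$$1-\gamma_X(\kappa,\rho)=\min\Big\{1,\ \inf_{\theta}\ \max_c\ \min_{k\in\mathcal K^-}F_k(c,\kappa)\Big\}.$$
*Here $\theta$ ranges over the non-constant vectors of $\Theta_L$, and $c$ over the feasible points of (1) with cost at most $\rho\,C(\theta)$.*

In the rest of this section, rewards are Gaussian.

### 5.2 The exponent forced by optimality

For $\tau>0$, define
$$\Gamma_\tau(\kappa)=1-\big(1-\tau(\kappa-1)\big)_+^2.$$
This function is at most $2\tau(\kappa-1)$, and it reaches $1$ at $\kappa=1+1/\tau$.

**Theorem 4.** *For all $K\ge4$ and $\kappa>1$,*
$$\sup_{|X|=K}\gamma_X(\kappa)=\Gamma_{K-3}(\kappa).$$
*The supremum is the same over all metric spaces and over subsets of the Euclidean plane. Moreover, R-OSLB($1-\Gamma_{K-3}$) is optimal on every set of $K$ arms.*

Hence one algorithm achieves the worst-case exponent for all $\kappa$ at once. The proof shows that every solution of (1) already satisfies the additional constraints of (2) for this profile.

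### 5.3 Arms on a line

**Theorem 5.** *Let $\kappa>1$.*

*(i) If $X\subset\mathbb R$, then R-OSLB($1-\Gamma_5$) is optimal. In particular, $\gamma_X(\kappa)\le\Gamma_5(\kappa)\le10(\kappa-1)$.*

*(ii) If $X\subset\mathbb R$ consists of $K\ge6$ equally spaced points, then $\gamma_X(\kappa)\ge\Gamma_1(\kappa)$.*

*(iii) If $X$ is an $n\times n$ square grid with the sup norm and $n\ge4$, then $\gamma_X(\kappa)\ge\Gamma_{\lfloor n/2\rfloor-1}(\kappa)$.*

For example, suppose that the true constant exceeds $L$ by one percent. On a line, an optimal algorithm can keep its regret in $O(T^{0.1})$, whatever the number of arms. On a suitable set of 104 arms in the plane, no optimal algorithm guarantees $O(T^\gamma)$ for any $\gamma<1$.

Statement (i) rests on a structural property of (1). Every arm $j$ with $c_j>0$ either has a tight constraint, or lies between two arms with tight constraints that are at most $\Delta_j/L$ apart.

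### 5.4 The price of further robustness

**Theorem 6.** *(i) If $X\subset\mathbb R$, a single $\rho$-optimal algorithm achieves, for all $\kappa>1$, the bound*
$$\gamma_X(\kappa,\rho)\le\Big(1-\frac{\rho-1}{45\kappa}\Big)_+.$$
*Conversely, for each $\kappa\ge6$ there is a finite $X\subset\mathbb R$ such that $\gamma_X(\kappa,\rho)\ge1-41(\rho-1)/\kappa$ for all $\rho\ge1$.*

*(ii) Fix $\kappa>1$ and $\gamma\in[0,1)$. Let $\rho_K$ be the infimum of the $\rho$ such that $\gamma_X(\kappa,\rho)\le\gamma$ for every metric space with $K$ points. As $K\to\infty$,*
$$\rho_K\sim(1-\gamma)\,(1-1/\kappa)\,K.$$

On a line, any fixed relative increase of the logarithmic term thus gives an exponent below $1$ for every $\kappa$, uniformly in $K$. In general, a fixed exponent below $1$ costs a factor of order $K$.

## 6. Bernoulli Rewards

We now turn to the original model of Magureanu et al. (2014).

**Theorem 7.** *Let rewards be Bernoulli.*

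*(i) Let $X\subset[0,1]$, $p\in(0,1/2)$, $v=4p(1-p)$, and $\beta(\kappa)=(1-40(\kappa-1)/v^2)_+$. Then $C^\beta(\theta)=C(\theta)$ for all $\theta\in\Theta_L\cap[p,1-p]^K$.*

*(ii) Let $L=1$. For every $\kappa>1$, there is a set $X\subset[0,1]$ of three arms with $\gamma_X(\kappa)=1$.*

By (i), R-OSLB($\beta$) attains $C(\theta)$ whenever the means lie in $[p,1-p]$, and its exponent on $\Theta_{\kappa L}$ is at most $40(\kappa-1)/v^2$. Statement (ii) shows that some restriction on the means is needed. An arm with mean close to $0$ is almost noiseless, so it can be worth sampling to rule out a single distant arm.

## 7. Conclusion

Optimality in Lipschitz bandits limits robustness to the Lipschitz constant, by an amount that depends on the geometry of the arms. For Gaussian rewards, an exponent below $1$ can be guaranteed over all sets of $K$ arms exactly when $\kappa<1+1/(K-3)$. On a line, the corresponding threshold lies between $6/5$ and $2$ for every $K\ge4$. We have not determined its exact value for general $K$, nor the sharp dependence on $p$ in Theorem 7.

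## Appendix A. Proof of Theorem 1

In all appendices, we rescale the metric so that $L=1$.

We may assume that the $\liminf$ is finite. Choose a sequence of horizons attaining it, along which $\mathbb E_\theta[t_i(T)]/\log T\to c_i$ for every $i\in\mathcal K^-$. It suffices to show that $c$ is feasible for (2).

Fix $k\in\mathcal K^-$ and $\kappa\ge1$. Take $0<\epsilon<\min_{i\ne k}d_{ik}$, with $\theta^\star+\epsilon<1$ in the Bernoulli case, and define
$$\lambda_i=\max\{\theta_i,\ \theta^\star+\epsilon-\kappa d_{ik}\}.$$
As a maximum of two $\kappa$-Lipschitz functions, $\lambda$ belongs to $\Theta_\kappa$. It agrees with $\theta$ outside $\mathcal K^-$. Under $\lambda$, arm $k$ is better than every other arm by at least $\epsilon$.

Let $E=\{t_k(T)\ge T/2\}$. By the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1),
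$$\frac12\exp\Big(-\sum_i\mathbb E_\theta[t_i(T)]I(\theta_i,\lambda_i)\Big)\le\mathbb P_\theta[E]+\mathbb P_\lambda[E^c]\le\frac{2R^\pi(T,\theta)}{\Delta_kT}+\frac{2R^\pi(T,\lambda)}{\epsilon T}.$$
The right-hand side is $O(T^{-\beta(\kappa)+a})$ for every $a>0$. Hence $\sum_ic_iI(\theta_i,\lambda_i)\ge\beta(\kappa)$. Letting $\epsilon\to0$ gives $F_k(c,\kappa)\ge\beta(\kappa)$. $\square$

## Appendix B. Proof of Theorem 2

The first $T$ rounds lie within the first $M=\lceil\log T\rceil$ epochs, so we bound the regret of these epochs. Both reward families are 1-sub-Gaussian and satisfy $I(x,y)\ge(x-y)^2/2$.

In Step 2, the allocation $c_k=2/(\hat\theta^\star-\hat\theta_k)^2$ is feasible and costs at most $K/\varepsilon_r$. The estimated gaps outside $S_r$ exceed $2\varepsilon_r$, so $c_i(r)\le K\sqrt r$. Steps 1–3 of epoch $r$ therefore always take $O(r^{3/2})$ rounds.

**Robustness.** Let $\lambda\in\Theta_\kappa$, and let $k$ be an optimal arm of $\lambda$. We claim that
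$$\mathbb P_\lambda[\text{epoch $r$ accepts and }k\notin S_r]\le e^{-\beta(\kappa)r-\sqrt r}.\tag{4}$$
Condition on the estimation samples. They determine $S_r$, the sizes $N_i(r)$, and whether (3) holds. The variables $Y_i$ and $Z$ are then independent means of samples of fixed sizes. Suppose that $k\notin S_r$ and that (3) holds.

- If $\lambda^\star<\hat\theta^\star-3\varepsilon_r$, acceptance requires $Z$ to exceed its mean by $\varepsilon_r$. This has probability at most $e^{-2r}$.
- Otherwise, $\lambda_i\ge\hat\theta^\star-3\varepsilon_r-\kappa d_{ik}$ for all $i$. By Chernoff's bound, the conditions on the $Y_i$ hold with probability at most $\exp(-\sum_iN_i(r)I^+(\hat\theta_i+2\varepsilon_r,\lambda_i))$. Since $I^+$ is nondecreasing in its second argument, (3) bounds this by $e^{-\beta(\kappa)r-\sqrt r}$.

This proves (4). When UCB runs on a set containing $k$, its expected regret in epoch $r$ is $O(r)$. Therefore
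$$R^\pi(T,\lambda)\le\sum_{r\le M}O\big(r^{3/2}+e^{(1-\beta(\kappa))r-\sqrt r}\big)=O\big(\log^3T+T^{1-\beta(\kappa)}\big).$$

**Cost of Steps 1–3.** Let $\theta\in\Theta_1$. Let $A_r$ be the event that $\|\hat\theta-\theta\|_\infty\le\varepsilon_r$ in epoch $r$. Then $\mathbb P[A_r^c]\le2Ke^{-r^{1/6}/2}$.

For large $r$, on $A_r$, the set $S_r$ is the set of optimal arms. The function $I^+(x,y)$ is Lipschitz for $x$ near the values $\theta_i$ and $y\le\theta^\star+\delta$, for some $\delta>0$. Hence the coefficients of the program in Step 2 differ from those of (2) by $O(\varepsilon_r)$, uniformly in $\kappa$.

The coefficient of $c_k$ in the constraint $(k,\kappa)$ does not depend on $\kappa$ and is bounded away from $0$. Adding $O(\varepsilon_r)$ to each coordinate of a solution of (2) thus makes it feasible in Step 2. It follows that, on $A_r$,
$$c(r)=O(1),\qquad\sum_ic_i(r)\Delta_i\le C^\beta(\theta)+O(\varepsilon_r).$$
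On $A_r$, the plays defining $Z$ cost nothing. The events $A_r^c$ contribute $\sum_rO(r^{3/2})\mathbb P[A_r^c]=O(1)$. Steps 1–3 therefore cost at most $C^\beta(\theta)M+O(M^{7/8})$ in expectation.

**Cost of Step 5.** Let $B_r=\bigcap_{\sqrt r\le s\le r}A_s$. On $B_r$, for large $r$, each $c(s)$ with $\sqrt r\le s\le r$ contributes at least $\beta(\kappa)-O(\varepsilon_s)$ to the left-hand side of (3). The $r^{7/8}$ additional plays of arm $k$ contribute at least $ar^{7/8}$, for some $a>0$. The left-hand side is thus at least
$$\beta(\kappa)r-O(r^{3/4})+ar^{7/8},$$
uniformly in $\kappa$. So (3) holds for large $r$.

On $B_r$, the other two conditions of Step 4 fail with conditional probability at most $e^{-2r}+Ke^{-r^{3/8}/2}$. Hence, outside an event of probability $O(r^{-3})$, Step 5 plays only optimal arms. By (4) with $\kappa=1$, its expected regret is $O(r^{-2}+e^{-\sqrt r})$, which is summable. $\square$

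## Appendix C. Proof of Theorem 4

### C.1 Preliminaries

In Appendices C–E, rewards are Gaussian. We write $\mu=c/2$ and $w_{ik}=(\Delta_i-d_{ik})_+$, and call $\sum_i\mu_i\Delta_i$ the cost of $\mu$. Define
$$F_k(\kappa)=\sum_i\mu_i(\Delta_i-\kappa d_{ik})_+^2,\qquad F_k=F_k(1),\qquad G_k=\sum_i\mu_iw_{ik}d_{ik}.$$
Then $F_k(\kappa)=F_k(c,\kappa)$. The Lipschitz condition gives $w_{ik}\le\Delta_k$. We also have
$$F_k+G_k=\sum_i\mu_iw_{ik}\Delta_i.\tag{5}$$

The dual of (1), in this normalization, maximizes $\sum_ky_k$ over $y\ge0$ subject to
$$\sum_ky_kw_{ik}^2\le\Delta_i\qquad\forall i\in\mathcal K^-.\tag{6}$$
If $\mu$ and $y$ are optimal, then (6) is an equality whenever $\mu_i>0$. Moreover, $y$ vanishes outside the set $\mathcal T=\{k:F_k=1\}$ of *tight* arms.

Multiplying all gaps and distances by $h$, and $\mu$ by $h^{-2}$, leaves $F_k(\kappa)$ unchanged. The scale of our examples is therefore irrelevant.

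**Lemma 8.** *If $F_k\ge1$ and $G_k\le\tau F_k$, then $F_k(\kappa)\ge(1-\tau(\kappa-1))_+^2$ for all $\kappa\ge1$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\sqrt{F_k\,F_k(\kappa)}\ge\sum_i\mu_iw_{ik}(\Delta_i-\kappa d_{ik})=F_k-(\kappa-1)G_k\ge F_k\big(1-\tau(\kappa-1)\big).\qquad\square$$

### C.2 Upper bound

Let $\mu$ and $y$ be optimal. We claim that
$$\sum_i\mu_i\Delta_i^2\le(K-2)^2.\tag{7}$$
If $\mathcal T=\mathcal K^-$, then $\mu_i\Delta_i^2\le F_i=1$ for all $i$, and the sum is at most $K-1\le(K-2)^2$.

Otherwise $|\mathcal T|\le K-2$. Taking $i=k$ in (6) gives $y_k\le1/\Delta_k$, so $y_kw_{ik}\le1$ for all $i$. If $\mu_i>0$, it follows that
$$\Delta_i=\sum_{k\in\mathcal T}y_kw_{ik}^2\le\sum_{k\in\mathcal T}w_{ik}.$$
By Cauchy–Schwarz,
$$\sum_i\mu_i\Delta_i^2\le|\mathcal T|\sum_{k\in\mathcal T}\sum_i\mu_iw_{ik}^2=|\mathcal T|^2.$$
This proves (7).

By (5), (7) and Cauchy–Schwarz, $F_k+G_k\le(K-2)\sqrt{F_k}\le(K-2)F_k$. Lemma 8 applies with $\tau=K-3$. Thus $C^\beta=C$ on $\Theta_1$ for $\beta=1-\Gamma_{K-3}$, and Theorem 2 gives the upper bound.

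### C.3 Lower bound

We use a cone of maximal slope. Bachoc et al. (2021) use such cones in noiseless optimization, to show that very few evaluations can certify a maximum.

Let $m=K-2\ge2$, and let $w$ be slightly larger than $1/m$. Place arm $0$ at the origin, with gap $1$. Place $m$ *leaves*, each with gap $w$, at equal angles on the circle of radius $1-w$. Place the best arm at $(2,0)$. This instance is 1-Lipschitz.

Two leaves are at distance at least $2(1-w)\sin(\pi/m)\ge4(1-w)/m$, which exceeds $w$ when $w$ is close to $1/m$. The constraint of leaf $k$ is therefore $(\mu_0+\mu_k)w^2\ge1$. Averaging over the leaves shows that a feasible allocation costs at least
$$w^{-2}+(w-1/m)\sum_{k\text{ leaf}}\mu_k.$$
The allocation with $\mu_0=w^{-2}$ and no other mass is feasible, so it is the unique solution. For a leaf $k$, it gives
$$F_k(\kappa)=\frac{(1-\kappa(1-w))_+^2}{w^2}\ \longrightarrow\ \big(1-(K-3)(\kappa-1)\big)_+^2\qquad\text{as }w\downarrow1/m.$$
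Corollary 3 completes the proof. If $\kappa>1+1/(K-3)$, then $F_k(\kappa)=0$ for $w$ close to $1/m$, so the supremum is attained. $\square$

## Appendix D. Proof of Theorem 5

For arms on a line, let $w_i(z)=(\Delta_i-|z-x_i|)_+$, so that $w_{ik}=w_i(x_k)$. By the Lipschitz condition, both $x_i-\Delta_i$ and $x_i+\Delta_i$ are nondecreasing in $x_i$.

**Lemma 9.** *Let $y\ge0$ satisfy (6) and vanish outside a set $\mathcal T\subset\mathcal K^-$. For $j\in\mathcal K^-\setminus\mathcal T$, let $z^-<x_j<z^+$ be the positions of the nearest arms of $\mathcal T$ on each side. Then*
$$\sum_ky_kw_{jk}^2\le w_j(z^-)+w_j(z^+),$$
*where a missing arm contributes $0$.*

*Proof.* Let $\ell$ be the arm at $z^+$, and let $u=w_j(z^+)\le\Delta_\ell$. For $x_k\ge z^+$,
$$w_{jk}=(u-d_{\ell k})_+\le\frac u{\Delta_\ell}(\Delta_\ell-d_{\ell k})_+=\frac u{\Delta_\ell}w_{\ell k}.$$
By (6) for arm $\ell$, these arms contribute at most $u^2/\Delta_\ell\le u$ to the sum. The left side is symmetric. $\square$

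### D.1 Proof of (i)

Let $\mu$ and $y$ be optimal.

*Step 1: every arm $j$ with $\mu_j>0$ has tight arms at positions $z^-\le x_j\le z^+$ with $z^+-z^-\le\Delta_j$.*

If $j$ is tight, take $z^\pm=x_j$. Otherwise, Lemma 9 gives $\Delta_j\le w_j(z^-)+w_j(z^+)$. Each term is smaller than $\Delta_j$, so both arms exist and both terms are positive. Their sum then equals $2\Delta_j-(z^+-z^-)$, which proves the claim.

*Step 2: a tail bound.*

Fix $k\in\mathcal K^-$, and translate the arms so that $x_k=0$. Let
$$\mathcal B=\{\ell:\ \mu_\ell>0,\ 0<x_\ell<\Delta_\ell\},\qquad\mathcal B_x=\{\ell\in\mathcal B:\ x_\ell\ge x\}.$$
For $\ell\in\mathcal B$, let $u_\ell=w_{\ell k}=\Delta_\ell-x_\ell$, which is nonincreasing in $x_\ell$. We claim that
$$\sum_{\ell\in\mathcal B_x}\mu_\ell(u_\ell+x)^2\le4\qquad\forall x>0.\tag{8}$$
Let $j$ be the leftmost arm of $\mathcal B_x$, and take $z^\pm$ from Step 1. Consider $\ell\in\mathcal B_x$. If $z^+\le x_\ell$, then $w_\ell(z^+)=u_\ell+z^+\ge u_\ell+x$. Otherwise $z^-\le x_\ell<z^+$, and
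$$w_\ell(z^-)+w_\ell(z^+)\ge2\Delta_\ell-\Delta_j=u_\ell+(x_\ell+\Delta_\ell)-\Delta_j\ge u_\ell+x_j\ge u_\ell+x.$$
In both cases, $w_\ell(z^-)^2+w_\ell(z^+)^2\ge(u_\ell+x)^2/2$. Tightness means that $\sum_i\mu_iw_i(z^\pm)^2=1$, so summing over $\ell$ gives (8).

*Step 3: the bound on $G_k$.*

Suppose that $\mathcal B$ is nonempty. Let $N(x)=\sum_{\mathcal B_x}\mu_\ell$ and $W(x)=\sum_{\mathcal B_x}\mu_\ell u_\ell$. Where $N(x)>0$, let $\bar u(x)=W(x)/N(x)$. Since $u_\ell$ is nonincreasing, $\bar u(x)\le a:=\bar u(0)$.

By (8) and Jensen's inequality, $N(x)(\bar u(x)+x)^2\le4$. The map $u\mapsto u/(u+x)^2$ is increasing on $[0,x]$, so
$$W(x)\le\frac{4a}{(a+x)^2}\qquad\text{for }x\ge a.$$
Jensen's inequality also gives $aW(0)=N(0)a^2\le\sum_{\mathcal B}\mu_\ell u_\ell^2$. Therefore
$$\sum_{\mathcal B}\mu_\ell u_\ell x_\ell=\int_0^\infty W(x)\,dx\le aW(0)+\int_a^\infty\frac{4a\,dx}{(a+x)^2}\le\sum_{\mathcal B}\mu_\ell u_\ell^2+2.$$
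Adding the same bound for the arms to the left of $k$ gives $G_k\le F_k+4\le5F_k$. Lemma 8 and Theorem 2 conclude the proof. $\square$

### D.2 Proof of (ii)

Label the arms by their positions $-2,-1,\dots,K-3$, and let $\epsilon\in(0,1)$. Set $\Delta_0=2+\epsilon$, $\Delta_{\pm1}=1+\epsilon$ and $\Delta_3=0$. Give every other arm gap $\epsilon$. Define
$$\mu_0=(1+\epsilon)^{-2},\quad\mu_{\pm1}=0,\quad\mu_{\pm2}=\epsilon^{-2}-\mu_0,\quad\mu_k=\epsilon^{-2}\ \ (k\ge4),$$
$$y_0=0,\quad y_{\pm1}=\frac{1-\epsilon/2}{(1+\epsilon)^2},\quad y_k=1/\epsilon\ \ \text{if }\Delta_k=\epsilon.$$
The allocation $\mu$ is feasible, and every constraint except that of arm $0$ is tight. Inequality (6) is an equality except at arms $\pm1$, where it reads $1+\epsilon/2<1+\epsilon$. By complementary slackness, $y$ is optimal.

Every solution of (1) therefore has $\mu_{\pm1}=0$ and $F_1=1$, and so $\mu_0=(1+\epsilon)^{-2}$. It follows that $F_1(\kappa)=(2+\epsilon-\kappa)_+^2/(1+\epsilon)^2$. Let $\epsilon\to0$ and apply Corollary 3. $\square$

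### D.3 Proof of (iii)

Let $h=\lfloor n/2\rfloor-1\ge1$. We identify $X$ with a subset of $\mathbb Z^2$ that strictly contains $\{-h,\dots,h\}^2$. Set $\Delta_x=(h+1-\|x\|_\infty)_+$. The allocation with $\mu_0=1$ and no other mass is feasible and costs $h+1$.

Give weight $y=(h+1)/(8h)\le1/4$ to each of the $8h$ arms on the ring $\|k\|_\infty=h$. The total weight is $h+1$, and (6) is an equality at the origin.

Any other suboptimal arm $x$ has gap $s+1$, where $s=h-\|x\|_\infty$. The ball of radius $s$ around $x$ meets the ring along at most two adjacent sides. So $w_{xk}=1$ for at most $4s+1$ ring arms, and $w_{xk}=0$ for the others. Since $(4s+1)/4<s+1$, inequality (6) is strict at $x$.

The allocation above is thus the unique solution. For a ring arm it gives $F_k(\kappa)=(1-h(\kappa-1))_+^2$, and Corollary 3 applies. $\square$

## Appendix E. Proof of Theorem 6

Let $\mu$ be a solution of (1), and let $P$ be its cost.

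### E.1 Proof of (i)

*Upper bound.* We add an allocation that is spread along the line. Its cost is a noisy analogue of the integral bound of Hansen et al. (1991).

For $i\in\mathcal K^-$, let $V_i$ be the set of points within $\Delta_i/2$ of $x_i$ whose nearest suboptimal arm is $i$. These sets are disjoint up to endpoints. Let $\nu_i=|V_i|/\Delta_i^3$, where $|V_i|$ is the length of $V_i$.

If $w_{ik}>0$, then $d_{ik}<\Delta_i$ and $\Delta_k<2\Delta_i$, so $V_k$ lies within $2\Delta_i$ of $x_i$. Since $w_{ik}\le\Delta_k$, the weights $y_k=|V_k|/(4\Delta_k^2)$ satisfy (6). By weak duality, $\nu$ costs $4\sum_ky_k\le4P$.

Now fix $k$ and $\kappa$. Consider a point $z$ with $|z-x_k|\le\Delta_k/(8\kappa)$, and let $i$ be its nearest suboptimal arm. Then $\kappa d_{ik}\le\Delta_k/4$, so $\frac34\Delta_k\le\Delta_i\le\frac54\Delta_k$ and $z\in V_i$. Hence
$$\frac{(\Delta_i-\kappa d_{ik})^2}{\Delta_i^3}\ge\frac4{9\Delta_i}\ge\frac{16}{45\Delta_k}.$$
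Integrating over $z$ gives $\sum_i\nu_i(\Delta_i-\kappa d_{ik})_+^2\ge4/(45\kappa)$.

The allocation $\mu+(\rho-1)\nu/4$ is therefore feasible for (1), costs at most $\rho P$, and has $F_k(\kappa)\ge(\rho-1)/(45\kappa)$ for all $k$ and $\kappa$. Theorem 2 gives the algorithm.

*Lower bound.* Place an arm with gap $1$ at $0$, and the best arm at $2$. Place leaves at $x=\pm(1/3-j/\kappa)$ for $0\le j\le\lfloor\kappa/6\rfloor$, with gaps $1-|x|$. There are at least $\kappa/3$ leaves. The allocation $\mu_0=9/4$ is feasible, so $P\le9/4$.

Give weight $y=9/8$ to the two leaves at $\pm1/3$. Then (6) is an equality at the origin. At a leaf $x$, its slack is
$$1-|x|-\tfrac12-\tfrac12(1-3|x|)^2=2|x|-\tfrac92x^2\ge\tfrac16,$$
because $1/6\le|x|\le1/3$. Every feasible allocation $\mu'$ thus costs at least $\frac94+\frac16\sum_{\text{leaves}}\mu'_k$.

Distinct arms are at least $1/\kappa$ apart and all gaps are at most $1$. Hence $\mu'$ has $F_k(\kappa)=\mu'_k\Delta_k^2\le\mu'_k$. If it costs at most $\rho P$ and $b=\min_kF_k(\kappa)$, we get $b\kappa/18\le9(\rho-1)/4$. So $b\le41(\rho-1)/\kappa$, and Corollary 3 applies. $\square$

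### E.2 Proof of (ii)

Let $b=1-\gamma$ and $s=K^{-1/3}$. By (5) and $w_{ik}\le\Delta_k$, we have $F_k+G_k\le\Delta_kP\le\Delta_kPF_k$. Lemma 8 gives
$$F_k(\kappa)\ge\big(\kappa-(\kappa-1)\Delta_kP\big)_+^2.$$
This is at least $s^2$ unless $1/\Delta_k<P(\kappa-1)/(\kappa-s)$. Take the allocation $\mu/s^2$, and add $b/\Delta_k^2$ at each of these exceptional arms. The result is feasible for (1) and has $F_k(\kappa)\ge b$ for all $k$. By Corollary 3,
$$\rho_K\le s^{-2}+bK\,\frac{\kappa-1}{\kappa-s}=(1+o(1))\,b\,(1-1/\kappa)K.$$

For the converse, consider a star with its path metric. The center has gap $1$. There are $K-2$ leaves at distance $1/\kappa$ from it, each with gap $w=1-1/\kappa$. The best arm is at distance $1$ from the center.

Sampling only the center shows that $P\le w^{-2}$. At a leaf, any allocation $\mu'$ has $F_k(\kappa)=\mu'_kw^2$. Achieving $F_k(\kappa)\ge b$ at all leaves thus costs at least $(K-2)b/w$. By Corollary 3, $\rho_K\ge(K-2)bw$. $\square$

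## Appendix F. Proof of Theorem 7

### F.1 Proof of (i)

For $p\le a\le b\le1-p$, we have $\partial_bI(a,b)=(b-a)/(b(1-b))$. This derivative lies between $4(b-a)$ and $4(b-a)/v$. The coefficients of (1) therefore satisfy
$$2w_{ik}^2\le I^+(\theta_i,\theta^\star-d_{ik})\le2w_{ik}^2/v.$$

Let $c$ solve (1). Let $\mu=2c$, and let $y$ be twice a solution of the dual of (1). Then $y$ satisfies (6), and $\sum_ky_kw_{jk}^2\ge v\Delta_j$ whenever $\mu_j>0$. At the position $z$ of a tight arm, $\sum_i\mu_iw_i(z)^2\le1$. By Lemma 9, every $j$ with $\mu_j>0$ has a tight arm at some $z$ with $w_j(z)\ge v\Delta_j/2$.

Fix $k$, let $\Phi=F_k(c,1)\ge1$, and use the notation of Section D.1. Call $\ell\in\mathcal B$ *far* if $u_\ell\le vx_\ell/4$. If there are far arms, let $\xi$ be the position of the leftmost one. The far arms are then those of $\mathcal B_\xi$, and they satisfy $u_\ell\le v\xi/4$.

Let $j$ be far, with $z$ as above. For $\ell\in\mathcal B_{x_j}$,
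$$w_\ell(z)\ge\min\{z,\ x_j+\Delta_j-z\}\ge w_j(z)-u_j\ge vx_j/4.$$
Hence $N(x)\le16/(vx)^2$ for $x\ge\xi$, and
$$\sum_{\ell\text{ far}}\mu_\ell u_\ell x_\ell\le\frac{v\xi}4\Big(\xi N(\xi)+\int_\xi^\infty N(x)\,dx\Big)\le\frac8v.$$
The same bound holds to the left of $k$. Every other arm with $\mu_iw_{ik}>0$ satisfies $d_{ik}\le4w_{ik}/v$. Since $\sum_i\mu_iw_{ik}^2\le\Phi$,
$$\sum_i\mu_iw_{ik}d_{ik}\le\frac{4\Phi+16}v\le\frac{20\Phi}v.$$

Passing from $1$ to $\kappa$ lowers the coefficient of $c_i$ by at most $(4w_{ik}/v)(\kappa-1)d_{ik}$. Therefore $F_k(c,\kappa)\ge\Phi\,(1-40(\kappa-1)/v^2)$. So $c$ is feasible for (2). $\square$

### F.2 Proof of (ii)

For small $w,q>0$, let $(x_1,x_2,x_3)=(0,\ w,\ 1/4-q)$ and $\theta_i=1/4-x_i$. The constraint of arm 2 in (1) is
$$c_2\,I(1/4-w,\,1/4)+c_3\,I(q,\,q+w)\ge1.$$
Per unit of cost, arm 2 contributes $I(1/4-w,1/4)/w=(8/3+o(1))w$ as $w\to0$. Arm 3 contributes $I(q,q+w)/(1/4-q)$, which tends to $-4\log(1-w)\ge4w$ as $q\to0$.

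Choose $w$, and then $q$, so small that arm 3 is strictly more efficient and $(\kappa-1)d_{23}\ge w$. The allocation $c_2=0$, $c_3=1/I(q,q+w)$ also satisfies the constraint of arm 3, so it is the unique solution of (1). Finally,
$$\theta^\star-\kappa d_{23}=q+w-(\kappa-1)d_{23}\le\theta_3.$$
Hence $F_2(c,\kappa)=0$, and Corollary 3 gives $\gamma_X(\kappa)=1$. $\square$
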